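# Quantum Link Traversal with Long URIs: A Superpolynomial Tradeoff between Memory and Lookups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that answers queries by traversing the Web of Linked Data normally remembers which documents it has seen. We determine how many URI lookups it needs when it cannot. Suppose the reachable data has at most $n$ triples, terms have at most $\ell$ bits, where $\log^2 n\le \ell\le 2^{\sqrt{\log n}}$, and the system has $M$ bits or qubits of memory, where $\beta\ell\log n\le M\le n/\beta$ for a constant $\beta$ depending on the query. For a broad class of fixed SPARQL queries, which we call routable, deciding whether the result is empty takes
$$2^{\Theta(\log n+\log^2(n/M))}$$
lookups, for quantum machines as well as for classical ones.

The main result is the quantum lower bound. It places no restriction on how memory is used, and it amounts to a bound for directed reachability in black-box graphs with long vertex names. In this model, quantum computation improves the classical tradeoff of Barnes, Buss, Ruzzo, and Schieber by at most a constant factor in the exponent.

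## 1 Introduction

Hartig [13] defined reachability-based semantics for SPARQL, under which a query is evaluated over the documents that can be reached from given seed URIs. He also introduced the LD machine, which accesses the Web only by looking up URIs, and showed that such a machine can compute a query and halt whenever the reachable part of the Web is finite.

That machine keeps everything it retrieves. The purpose of link traversal, however, is to query data that is too large to be copied. It is therefore natural to ask whether a complete answer can be obtained efficiently without storing the reachable part. Forgetting has a price, because a machine that does not recognize a document may explore everything behind it again. Yet memory can hold more than a list of URIs: it can hold hashes, algebraic sketches, or a quantum superposition over many traversals. We show that, when URIs are long enough to resist guessing, none of these avoids the price.

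**Contributions** We equip the LD machine with a memory bound and allow it to be quantum. It may look up any URI, seen or unseen, and may do so in superposition. Computation between lookups is free. Our lower bound applies to very simple queries.

*Example 1.* Take the expression $((?x,\mathsf{knows},?y)\ \mathrm{AND}\ (?y,\mathsf{name},\text{"Bob"}))$, and follow only links in triples that match one of its two patterns. If the reachable data has $n$ triples, breadth-first search answers this query with $O(n)$ lookups. With URIs of $\log^2 n$ bits and $n^{0.99}$ qubits of memory, $n^{\Omega(\log n)}$ lookups are needed in the worst case merely to decide whether there is a solution.

Our results are the following.

- For routable queries, URIs of $\ell\ge\log^2 n$ bits, and memory $\ell\le M\le n/\beta$, a quantum machine needs $M\cdot 2^{\Omega(\log^2(n/M))}$ lookups. This holds even for success probability $1/2+2^{-M}$ (Theorem 1).
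- Under the same assumptions, $2^{\Omega(\log^2(n/M))}$ lookups remain necessary when an untrusted party supplies a quantum certificate that fills the whole memory (Theorem 1).
- In the parameter range of the abstract, a deterministic machine matches the first bound up to a constant factor in the exponent (Theorem 2). In that range, polynomially many lookups suffice for a routable query exactly when $M\ge n/2^{O(\sqrt{\log n})}$ (Corollary 1).

**Related Work** LD machines descend from the Web machines of Abiteboul and Vianu [2]. Later work on link traversal studies, for instance, which queries need only finitely many lookups [15] and in which order to perform them [14].

For directed reachability, Barnes et al. [3] interpolate between breadth-first search and Savitch's algorithm [20]. Their space bound $n/2^{\Theta(\sqrt{\log n})}$ is still the best known for polynomial time; see [7]. Our upper bound adapts their algorithm.

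The closest earlier result is by Edmonds, Poon, and Achlioptas [10]. They prove a time bound of $2^{\Omega(\log^2(n/M))}$ for $M\le n^{1-\epsilon}$, and lose a factor $\log\log n$ in the exponent for larger $M$. Their model, the probabilistic NNJAG, extends the jumping automaton of Cook and Rackoff [8]. It is classical, and it accesses vertices only through pebbles that walk along edges or jump to other pebbles. Our bound covers quantum machines, replaces the pebble discipline by long names, and has no $\log\log n$ loss.

Jeffery and Pass [16] give a quantum algorithm that improves the constant in the exponent of the classical tradeoff for small space. It works with publicly known vertex names, a setting that our lower bound does not cover.

Quantum query–space lower bounds were long confined to problems with many output bits [17], and Aaronson [1] points to decision problems as a challenge. Hao, Huang, and Liu [12] obtain a polynomial separation for a problem with short output; see also [11] for a decision problem and [21] for collision finding. Hao et al. identify the composition of tail bounds over consecutive time segments as an obstacle. Lemma 2 is our way around this obstacle.

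We use several known ideas. Recursive graphs, analyzed by recursively dividing time, appear in [10], and dividing time into segments goes back to Borodin and Cook [5]. We also use the polynomial method [4], long random vertex names [6], a two-track encoding of parity [9], and the removal of a certificate by taking the trace of a power [18]. What we add is an induction that tracks polynomial coefficients where a classical proof would track visited vertices.

**Structure of the paper** Section 2 fixes notation and Section 3 defines the models. Section 4 presents the lower bound, and Section 5 the upper bound and the resulting tradeoff. Section 6 concludes. The full proofs are in the Appendix.

## 2 Preliminaries

Logarithms are binary, and $[m]=\{1,\dots,m\}$. RDF terms are URIs, blank nodes, and literals. We identify the terms of each kind with binary words, so there are $2^\ell$ URIs of length $\ell$.

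*SPARQL expressions* are built from triple patterns with AND, UNION, OPT, and FILTER. We use the set semantics of Pérez et al. [19] and write $[\![P]\!]_G$ for the set of solutions of $P$ in a set $G$ of triples. This set is determined by the solutions of the triple patterns of $P$, and $[\![P]\!]_\emptyset=\emptyset$.

We identify subsets of a finite set $I$ with points of $\{0,1\}^I$. A function $h$ on these subsets, with complex numbers or matrices as values, has the *coefficients*
$$h_B=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\,h(B'),\qquad\text{so that}\qquad h(\rho)=\sum_{B\subseteq\rho}h_B .$$
They are the coefficients of $h$ as a multilinear polynomial. For complex-valued $h$, let $\mathrm{dist}_d(h)$ be the minimum of $\max_\rho|h(\rho)-Q(\rho)|$ over all polynomials $Q$ of degree at most $d$.

## 3 Modeling Link Traversal with Bounded Memory

### 3.1 Data Model

We adopt the data model of [13]. A *Web of Linked Data* $W$ consists of a countable set of documents, a map $\mathit{data}$ that gives each document a finite set of triples, and a partial map $\mathit{adoc}$ from URIs onto the documents. The *response* to a URI $u$ is $\mathit{data}(\mathit{adoc}(u))$, or the symbol $\sharp$ if $\mathit{adoc}(u)$ is undefined.

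A *query* $\mathcal Q$ consists of a SPARQL expression $P$, a finite set $S$ of seed URIs, and a computable Boolean function $c(t,u,P)$, the *reachability criterion*. The documents $\mathit{adoc}(u)$ with $u\in S$ are reachable. So is $\mathit{adoc}(u)$ whenever $u$ occurs in a triple $t$ of a reachable document and $c(t,u,P)$ holds. The *reachable data* $G$ is the union of the data of all reachable documents, and $\mathcal Q(W)=[\![P]\!]_G$.

The criterion $c_{\mathsf{All}}$ always holds. The criterion $c_{\mathsf{Match}}$ holds if $t$ matches a triple pattern of $P$.

**Definition 1.** A Web is an **$(n,\ell)$-instance** of $\mathcal Q$ if its reachable data has at most $n$ triples, and all terms in these triples and in $S$ have length at most $\ell$.

### 3.2 Computation Model

A *classical LD machine with memory $M$* has a state of $M$ bits. The state determines which URI is looked up next. The new state depends, possibly at random, on the old state and the response. Output goes to a write-only tape. We generalize this machine as follows.

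**Definition 2.** A **quantum LD machine with memory $M$** has the state space $\mathcal H=\mathbb C^{2^M}$. A *lookup* is specified by an orthogonal decomposition $\mathcal H=\bigoplus_u\mathcal H_u$ over finitely many URIs and by a unitary $U_{u,y}$ on $\mathcal H_u$ for every $u$ and every possible response $y$. It applies $\bigoplus_u U_{u,y(u)}$, where $y(u)$ is the actual response to $u$. The machine performs a fixed sequence of lookups. Before, between, and after them it applies arbitrary quantum channels that do not depend on the Web. A final measurement accepts or rejects.

The definition includes the usual quantum oracle, as well as intermediate measurements and resets. All storage, classical or quantum, counts towards $M$.

A classical machine with memory $M$ is simulated by a quantum machine with memory $2M$. The lookup prepares the distribution of the new state in a second register. A channel then measures that register, moves its content to the first register, and resets it.

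**Definition 3.** A machine **decides** $\mathcal Q$ with probability $\eta$ if, from a fixed initial state, it correctly reports whether $\mathcal Q(W)\ne\emptyset$ with probability at least $\eta$. It **verifies** a property of Webs if some initial state is accepted with probability at least $2/3$ when the property holds, and every initial state is accepted with probability at most $1/3$ otherwise.

## 4 The Lower Bound

### 4.1 Routable Queries

Some queries are easy, for example those that follow no links. We consider queries that follow some kind of link which by itself produces no solutions.

**Definition 4.** A query with $S\neq\emptyset$ is **routable** if there are a URI $\mathsf{link}$, a finite set $G_0$ of triples, and a finite set $\mathcal U_0$ of URIs containing $S$, $\mathsf{link}$, and the URIs of $G_0$, with the following properties. Call $(u,\mathsf{link},u')$ a *link triple* if $u,u'$ are URIs outside $\mathcal U_0$.

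1. For every link triple $t=(u,\mathsf{link},u')$, the criterion $c(t,u',P)$ holds.
2. For every finite set $\Lambda$ of link triples, $[\![P]\!]_\Lambda=\emptyset$ and $[\![P]\!]_{\Lambda\cup G_0}\ne\emptyset$.

The query of Example 1 is routable for any nonempty $S$: take $\mathsf{link}=\mathsf{knows}$ and $G_0=\{(v,\mathsf{knows},v),(v,\mathsf{name},\text{"Bob"})\}$.

Under $c_{\mathsf{All}}$, a query with $S\neq\emptyset$ is routable whenever $P$ has a solution in some finite $G_0$ and no triple pattern of $P$ consists of variables only. To see this, choose $\mathsf{link}$ outside $P$ and put the URIs of $P$ into $\mathcal U_0$. Then link triples match no pattern of $P$ and do not affect its solutions.

We can now state the main result.

**Theorem 1.** *There is an absolute constant $\alpha>0$ such that every routable query $\mathcal Q$ has a constant $\beta$ with the following property. Let $20\log n\le\ell\le M\le n/\beta$, and put*
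$$\Phi=2^{\alpha\min\{\log^2(n/M),\ \ell\}}.$$

1. *A quantum LD machine with memory $M$ that decides $\mathcal Q$ on all $(n,\ell)$-instances with probability $1/2+2^{-M}$ makes at least $M\Phi$ lookups.*
2. *A quantum LD machine with memory $M$ that verifies $\mathcal Q(W)\ne\emptyset$ on all $(n,\ell)$-instances makes at least $\Phi$ lookups. The same holds for verifying $\mathcal Q(W)=\emptyset$.*

In the hard instances, one document contains $G_0$ and every other document links to at most two other URIs. The theorem is thus also a bound for directed reachability in graphs of out-degree two that are given by a successor oracle on $\ell$-bit names. The rest of this section lays out the proof.

### 4.2 Tables and Matrix Programs

For integers $k,p\ge1$ and $0\le j\le k$, put
$$R=2^k,\quad b=R^{16},\quad p_j=102^{\,k-j}p,\quad m_j=b^5p_j,\quad T_j=pR^j,\quad N=b^{32}T_k^4 .$$

An *address* is an element of $[m_0]\times\mathbb Z_N$. An *entry* is either a set of at most $b+1$ addresses or the symbol $\mathsf{goal}$. We write $\bot$ for the empty set of addresses. A *table* $O$ assigns an entry to every address.

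Appendix A turns a table into responses to URIs, in such a way that each response depends on at most one entry. This lets us treat a machine as a product of matrices.

**Definition 5.** A **matrix program** of width $w$ and length $T$ consists of

- a norm on $\mathbb C^w$ for which all standard basis vectors and all coordinate functionals have norm 1, and
- matrices $L_\tau(O)=\sum_a L_{\tau,a}(O(a))$ for $\tau\in[T]$, where $a$ ranges over the addresses, such that $L_\tau(O)$ has operator norm at most 1 for every table $O$.

It computes the functions $f(O)=\varphi(L_T(O)\cdots L_1(O)\psi)$, where the vector $\psi$ and the functional $\varphi$ have norm at most 1. We write $\mathcal F(w,T)$ for the set of functions computed with width at most $w$ and length at most $T$.

Every $f\in\mathcal F(w,T)$ satisfies $|f|\le1$ and is a sum of terms that each depend on at most $T$ entries.

**Lemma 1.** *Consider a quantum LD machine with memory $M$ and $T$ lookups. Let $\Pi_O$ be the operator for which an initial state $\xi$ is accepted on table $O$ with probability $\mathrm{tr}(\Pi_O\xi)$.*

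1. *For each fixed $\xi$, the function $O\mapsto\mathrm{tr}(\Pi_O\xi)$ is in $\mathcal F(4^M,2T)$.*
2. *For each $r\ge1$, every diagonal entry of $\Pi_O^{\,r}$, as a function of $O$, is in $\mathcal F(8^M,r(2T+1))$.*

### 4.3 The Hard Webs

We build a random directed graph on the *nodes* $1,\dots,m_0$ in $k$ levels. Level $j$ has $m_j$ disjoint directed paths called *lanes*, and lane $i$ starts at node $i$. A lane of level 0 is a single node.

Level $j$ is obtained from the $102m$ lanes of level $j-1$, where $m=m_j$. A *stage* is a pair $\sigma=(i,s)\in[m]\times[100]$.

1. Distribute the lanes $m+1,\dots,102m$ uniformly at random into one lane $\lambda(\sigma)$ for each stage and groups $D_1,\dots,D_{m/b}$ of $b$ *decoy* lanes each. Put $\lambda(i,0)=i$.
2. Independently, choose a uniform $g(\sigma)\in[m/b]$ for each stage. Put $Z(\sigma)=\{\lambda(\sigma)\}\cup D_{g(\sigma)}$.
3. For each stage $(i,s)$, add edges from the last node of $\lambda(i,s-1)$ to the first nodes of all lanes in $Z(i,s)$.
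4. Let lane $i$ of level $j$ be the concatenation of $\lambda(i,0),\dots,\lambda(i,100)$.

At each stage a traveler thus faces $b+1$ lanes of the previous level, of which $b$ end nowhere. Decoys are shared between stages, so each level costs only a constant factor in size.

The edges added at level $j$ enter only first nodes of decoys and of lanes $\lambda(i,s)$ with $s\geq 1$, and they enter $\lambda(i,s)$ only from $\lambda(i,s-1)$. By induction we obtain:

**Fact 1.** *Every edge of levels $1,\dots,j$ that ends on a lane of level $j$ joins two consecutive nodes of that lane.*

Each node $\nu$ has a *key* $\pi(\nu)\in\mathbb Z_N$ and the address $(\nu,\pi(\nu))$. A *load vector* $X$ for level $j$ gives an entry $X_i$ to each lane $i\in[m_j]$. It defines a table $O_j(X)$:

- The address of the last node of lane $i$ holds $X_i$.
- The address of any other node holds the addresses of its out-neighbors under the edges of levels $1,\dots,j$.
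- All remaining addresses hold $\bot$.

When we study level $j$, the keys of the first nodes $1,\dots,m_j$ are fixed arbitrarily. The other keys are independent and uniform. Together with the choices at levels $1,\dots,j$, they form the randomness $H_j$.

### 4.4 Memory and Degree

In this subsection we assume that $k$ exceeds a sufficiently large absolute constant, that $p$ is even, and that
$$4RT_kw^2\le2^p. \tag{1}$$

Classically, one would try to show that a short computation rarely visits the ends of many lanes. A quantum computation has no set of visited nodes, so we use coefficients instead.

Let $X|_B$ agree with $X$ on $B$ and equal $\bot$ elsewhere. For a function $F$ of load vectors, let $F_A(X)$ be the coefficient at $A$ of the map $B\mapsto F(X|_B)$. It depends only on the loads $X_i$ with $i\in A$.

**Definition 6.** Level $j$ is **opaque** if
$$\mathbb E_{H_j}\bigl|(f\circ O_j)_A(X)\bigr|\le b^{-7p_j}$$
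for all $f\in\mathcal F(w,T_j)$, all keys of the first nodes, all load vectors $X$, and all $A\subseteq[m_j]$ with $|A|=p_j$.

For load vectors $X^0,X^1$ and $\rho\subseteq[m_j]$, let $X^\rho$ agree with $X^1$ on $\rho$ and with $X^0$ elsewhere. The next lemma is the only place where the memory bound is used.

**Lemma 2.** *Let level $j$ be opaque. For all $f\in\mathcal F(w,RT_j)$, all keys of the first nodes, and all $X^0,X^1$,*
$$\mathbb E_{H_j}\ \mathrm{dist}_{Rp_j}\bigl(\rho\mapsto f(O_j(X^\rho))\bigr)\le b^{-p_j}.$$

A computation that is $R$ times longer therefore has at most about $R$ times the degree in the loads. One further level of decoys removes this factor again.

**Lemma 3.** *All levels $0,\dots,k$ are opaque.*

At the top level we encode a parity. Let $d=Rp+1$, and give all first nodes of level $k$ the key 0. Label $2(d+1)\le m_k$ lanes by the pairs $(i,y)\in[d+1]\times\{0,1\}$, with $(1,0)$ labeling lane 1.

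For $x\in\{0,1\}^d$, define the load vector $X(x)$ as follows. For $i\le d$, lane $(i,y)$ holds the address of the first node of lane $(i+1,y\oplus x_i)$. Lane $(d+1,1)$ holds $\mathsf{goal}$. All other lanes hold $\bot$. By Fact 1, $\mathsf{goal}$ is reachable from node 1 exactly when $x$ has odd parity.

**Proposition 1.** *Let $f\in\mathcal F(w,RT_k)$ and $O=O_k(X(x))$, with $H_k$ random and $x$ independent and uniform. Then*
$$\bigl|\,\mathbb E[f(O)\mid x\text{ odd}]-\mathbb E[f(O)\mid x\text{ even}]\,\bigr|\le2b^{-p}.$$

Since $T_k=p\,2^{k^2}$ and the graph has size $p\,2^{O(k)}$, Theorem 1 follows by taking $p$ proportional to $M$.

## 5 The Tradeoff

The algorithm of Barnes et al. [3] assumes that the vertices can be enumerated, whereas an LD machine must discover them. Processing the discovered URIs in sorted batches removes this assumption.

**Theorem 2.** *Every query $\mathcal Q$ has a constant $\beta$ such that, for $\ell\ge\log n\geq 1$ and $\beta\ell\log n\le M\le n$, a deterministic LD machine with memory $M$ computes $\mathcal Q(W)$ on all $(n,\ell)$-instances with*
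$$n^{O(1)}\cdot2^{O(\log^2(n\ell/M))}$$
*lookups. The implied constants depend only on $\mathcal Q$.*

The two theorems together determine the tradeoff up to a constant factor in the exponent.

**Corollary 1.** *Let $\mathcal Q$ be routable, let $\log^2n\le\ell\le2^{\sqrt{\log n}}$, and let $\beta\ell\log n\le M\le n/\beta$ for a sufficiently large constant $\beta$ depending on $\mathcal Q$. The least number of lookups needed to decide $\mathcal Q$ on all $(n,\ell)$-instances with memory $M$ and probability $2/3$ is*
$$2^{\Theta(\log n+\log^2(n/M))}$$
*for deterministic, randomized, and quantum LD machines alike. In this range it is polynomial in $n$ if and only if $M\ge n/2^{O(\sqrt{\log n})}$.*

## 6 Conclusions

A finite reachable part guarantees that link traversal can terminate. For routable queries and URIs of at least $\log^2 n$ bits, terminating after polynomially many lookups also requires memory $n^{1-o(1)}$. Quantum access to the Web does not change this, and neither does an untrusted certificate that fits into memory.

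The result has three limitations. It is a worst-case statement whose constants are far too large to say anything about present data sets. It leaves the constant in the exponent open, and with it the size of a possible quantum advantage. Finally, the bound always stays below the number $2^\ell$ of possible URIs. It therefore gives no superpolynomial bound for graphs with the public vertex set $[n]$.

## References

1. S. Aaronson. Open problems related to quantum query complexity. arXiv:2109.06917, 2021.
2. S. Abiteboul and V. Vianu. Queries and computation on the Web. *Theor. Comput. Sci.* 239(2), 2000.
3. G. Barnes, J. F. Buss, W. L. Ruzzo, and B. Schieber. A sublinear space, polynomial time algorithm for directed s-t connectivity. *SIAM J. Comput.* 27(5), 1998.
4. R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *J. ACM* 48(4), 2001.
5. A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.* 11(2), 1982.
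6. A. M. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann, and D. A. Spielman. Exponential algorithmic speedup by a quantum walk. *STOC*, 2003.
7. P. Chmel, A. Dudeja, M. Koucký, I. Mertz, and N. Rajgopal. Frontier space-time algorithms using only full memory. arXiv:2602.21089, 2026.
8. S. A. Cook and C. W. Rackoff. Space lower bounds for maze threadability on restricted machines. *SIAM J. Comput.* 9(3), 1980.
9. C. Dürr, M. Heiligman, P. Høyer, and M. Mhalla. Quantum query complexity of some graph problems. *SIAM J. Comput.* 35(6), 2006.
10. J. Edmonds, C. K. Poon, and D. Achlioptas. Tight lower bounds for st-connectivity on the NNJAG model. *SIAM J. Comput.* 28(6), 1999.
11. M. Gao, Z. Ji, and Z. Xie. Quantum query advantage requires space. arXiv:2609.29497, 2026.
12. Z. Hao, Z. Huang, and Q. Liu. On the need for (quantum) memory with short outputs. arXiv:2602.23763, 2026.
13. O. Hartig. SPARQL for a Web of Linked Data: Semantics and computability. *ESWC*, 2012. Extended version: arXiv:1203.1569.
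14. O. Hartig and M. T. Özsu. Walking without a map: Optimizing response times of traversal-based Linked Data queries. arXiv:1607.01046, 2016.
15. O. Hartig and J. Pérez. LDQL: A query language for the Web of Linked Data. arXiv:1507.04614, 2015.
16. S. Jeffery and G. Pass. A quantum time-space tradeoff for directed st-connectivity. arXiv:2510.08403, 2025.
17. H. Klauck, R. Špalek, and R. de Wolf. Quantum and classical strong direct product theorems and optimal time-space tradeoffs. *SIAM J. Comput.* 36(5), 2007.
18. C. Marriott and J. Watrous. Quantum Arthur–Merlin games. *Comput. Complexity* 14(2), 2005.
19. J. Pérez, M. Arenas, and C. Gutierrez. Semantics and complexity of SPARQL. *ACM Trans. Database Syst.* 34(3), 2009.
20. W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.* 4(2), 1970.
21. Fast quantum algorithms for collision finding require exponential memory. arXiv:2612.37740, 2026.

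# Appendix

- Appendix A encodes tables as Webs.
- Appendix B proves three facts about bounded polynomials.
- Appendix C proves the results of Sections 4 and 5.

## A Encoding

Fix a routable query. For every address $a$ and every $i\in[b+1]$, choose a URI $\langle a,i\rangle\notin\mathcal U_0$ of length $\ell$, all of them distinct. Section C.5 checks that enough URIs exist. A table $O$ determines the following responses.

- If $O(a)=\{a_1<\dots<a_r\}$ in a fixed order of the addresses, and $i\le r$, the response to $\langle a,i\rangle$ contains $(\langle a,i\rangle,\mathsf{link},\langle a_i,1\rangle)$. If $i<r$, it also contains $(\langle a,i\rangle,\mathsf{link},\langle a,i+1\rangle)$.
- If $O(a)=\mathsf{goal}$, the response to $\langle a,1\rangle$ is $G_0$.
- Every seed URI is an alias of $\langle(1,0),1\rangle$.
- Every other response is $\sharp$.

Each response depends on at most one entry. Definition 2 specifies the behavior of a machine for arbitrary responses, and hence for every table.

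A table $O_k(X(x))$ has at most $m_0$ entries other than $\bot$, and exactly one is $\mathsf{goal}$. It defines a finite Web $W$ with at most $2(b+1)m_0+|G_0|$ triples. By property 1 of Definition 4, the document containing $G_0$ is reachable if $\mathsf{goal}$ is reachable from address $(1,0)$. The converse also holds: the subject of a link triple refers to its own document, and each URI in $\mathcal U_0$ is either a seed or has response $\sharp$. By property 2, $\mathcal Q(W)\ne\emptyset$ exactly when $x$ is odd.

## B Bounded Polynomials

**Lemma 4.** *Let $Q$ be a complex multilinear polynomial of degree at most $d$ with $|Q|\le1$ on $\{0,1\}^I$. For all $r\ge1$,*
$$\Bigl(\sum_{|B|=r}|Q_B|^2\Bigr)^{1/2}\le(e^2d/r)^{2r}.$$

**Proof.** We may assume $r\le d$. We use Bernstein's classical inequality: a univariate complex polynomial $\chi$ of degree at most $d$ with $|\chi|\le1$ on $[-1,1]$ satisfies $|\chi(y)|\le\max_\pm|y\pm\sqrt{y^2-1}|^d$ for all $y\in\mathbb C$. (It is the maximum principle for $\zeta^d\chi((\zeta+1/\zeta)/2)$ on the unit disc.) Substituting $y=1-2z$ shows that, if instead $|\chi|\le1$ on $[0,1]$, then
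$$|\chi(z)|\le\bigl(\sqrt{|z|}+\sqrt{1+|z|}\bigr)^{2d}\le e^{2d\sqrt{|z|}}. \tag{2}$$

By multilinearity, $|Q|\le1$ on $[0,1]^I$. Let $Q^{(r)}$ be the homogeneous part of degree $r$. For $x\in[0,1]^I$, the number $Q^{(r)}(x)$ is the coefficient of $z^r$ in $Q(zx)$. Inequality (2) and Cauchy's estimate on the circle $|z|=(r/d)^2$ give $|Q^{(r)}(x)|\le(ed/r)^{2r}$.

Now let $x\in\{-1,1\}^I$, and write $x=x^+-x^-$ with $0/1$-vectors of disjoint support. The polynomial $z\mapsto Q^{(r)}(x^++zx^-)$ has degree at most $r$ and is bounded by $(ed/r)^{2r}$ on $[0,1]$. Applying (2) at $z=-1$ gives $|Q^{(r)}(x)|\le(e^2d/r)^{2r}$. Parseval's identity on $\{-1,1\}^I$ completes the proof. ∎

**Lemma 5.** *Let $|h|\le1$ on $\{0,1\}^I$. Let $B$ be a random subset of $I$ of size $r\geq 1$ that takes no value with probability greater than $\eta$. Then*
$$\mathbb E|h_B|\le2\sqrt\eta\,(e^2d/r)^{2r}+2^r\,\mathrm{dist}_d(h).$$

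**Proof.** A best approximation $Q$ of degree at most $d$ satisfies $|Q|\le2$ and $|h_B-Q_B|\le2^r\mathrm{dist}_d(h)$. Moreover, $\mathbb E|Q_B|\le(\eta\sum_{|B'|=r}|Q_{B'}|^2)^{1/2}$. Apply Lemma 4 to $Q/2$. ∎

**Lemma 6.** *Let $|h|\le1$ on $\{0,1\}^I$, and let $\rho$ contain each element of $I$ independently with probability $\gamma$. For $r\ge1$, put*
$$\theta=\gamma\,(e^2d/r)^2\sqrt{e|I|/r},\qquad\kappa=\sum_{i<r}\binom{|I|}{i}(2\gamma)^i .$$
*If $\theta\le1/2$, then*
$$\mathbb E\Bigl|h(\rho)-\sum_{C\subseteq\rho,\ |C|<r}h_C\Bigr|\le4\theta^r+2\kappa\,\mathrm{dist}_d(h).$$

**Proof.** Write $h=Q+(h-Q)$ with $Q$ as in the previous proof. By the Cauchy–Schwarz inequality and Lemma 4, the contribution of $Q$ is at most
$$\sum_{i\ge r}\gamma^i\sum_{|C|=i}|Q_C|\le\sum_{i\ge r}\gamma^i\,(e|I|/i)^{i/2}\cdot2(e^2d/i)^{2i}\le2\sum_{i\ge r}\theta^i\le4\theta^r.$$
Since $|(h-Q)_C|\le2^{|C|}\mathrm{dist}_d(h)$, the contribution of $h-Q$ is at most $(1+\kappa)\,\mathrm{dist}_d(h)$. Finally, $\kappa\ge1$. ∎

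## C Proofs

### C.1 Proof of Lemma 1

Let:

- $U_1(O),\dots,U_T(O)$ be the lookup unitaries;
- $\mathcal E_0,\dots,\mathcal E_T$ be the channels; and
- $\Pi$, with $0\le\Pi\le\mathrm{Id}$, be the accepting measurement operator.

Each response depends on at most one entry. Hence $U_\tau(O)$ and its adjoint are sums of terms that each depend on at most one entry. The adjoint $\mathcal E^*$ of a channel is unital and completely positive, so it does not increase the operator norm of any matrix. By duality, $\mathcal E$ does not increase the trace norm.

**Case 1.** Use the $2^M\times2^M$ matrices with the trace norm and with the matrix units as basis. Start with $\mathcal E_0(\xi)$. For lookup $\tau$, apply the two steps $Y\mapsto U_\tau Y$ and $Y\mapsto\mathcal E_\tau(YU_\tau^*)$. Finish with the functional $Y\mapsto\mathrm{tr}(\Pi Y)$. This is a matrix program of width $4^M$ and length $2T$.

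**Case 2.** Use the tensor product of $\mathcal H$ with the space of $2^M\times2^M$ matrices. Give it the projective norm formed from the Euclidean norm and the operator norm. In this norm, $\|v\otimes Y\|=\|v\|\,\|Y\|$, and a linear map is a contraction as soon as it is one on all such simple tensors. In particular, the product basis satisfies Definition 5.

Starting from $v\otimes\mathrm{Id}$, multiply the second factor by $\Pi$, and merge this operation with the next step. For $\tau=T,\dots,1$, apply $Y\mapsto U_\tau^*\mathcal E_\tau^*(Y)$ and $Y\mapsto YU_\tau$ to the second factor. Then apply $v\otimes Y\mapsto(\mathcal E_0^*(Y)v)\otimes\mathrm{Id}$.

These $2T+1$ contractions take $v\otimes\mathrm{Id}$ to $(\Pi_Ov)\otimes\mathrm{Id}$. Repeat them $r$ times, starting with a basis vector $v_0$. The functional $v\otimes Y\mapsto2^{-M}\langle v_0,v\rangle\,\mathrm{tr}\,Y$ has norm 1 and returns $\langle v_0,\Pi_O^{\,r}v_0\rangle$. ∎

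### C.2 Proof of Lemma 2

Write $q=p_j$ and $m=m_j$. Pad the program with identities and cut it into $R$ blocks of length $T_j$. We first approximate one block.

Fix $H_j$. The loads occupy distinct addresses, so the matrices of the block have the form
$$L_\tau(X)=L_\tau^\bot+\sum_{i\in[m]}V_{\tau,i}(X_i),\qquad V_{\tau,i}(\bot)=0.$$
Let $F^\tau=L_\tau\cdots L_1$ and $F^0=\mathrm{Id}$. We omit the argument $X$ where it is clear. Comparing coefficients in $F^\tau(X|_B)=L_\tau(X|_B)F^{\tau-1}(X|_B)$, as functions of $B$, gives
$$F_A^\tau=L_\tau(X|_A)\,F_A^{\tau-1}+\sum_{i\in A}V_{\tau,i}\,F_{A\setminus\{i\}}^{\tau-1}. \tag{3}$$

Define the truncation $\tilde F^\tau=\sum_{|A|<q}F_A^\tau$. We have $L_\tau(X)=L_\tau(X|_A)+\sum_{i\notin A}V_{\tau,i}$ for every $A$. Together with (3), this yields
$$
\begin{aligned}
L_\tau(X)\tilde F^{\tau-1}
&=\sum_{|A|<q}L_\tau(X|_A)F_A^{\tau-1}+\sum_{|A|\le q}\ \sum_{i\in A}V_{\tau,i}F^{\tau-1}_{A\setminus\{i\}}\\
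&=\tilde F^\tau+\sum_{|A|=q}\bigl(F_A^\tau-L_\tau(X|_A)F_A^{\tau-1}\bigr).
\end{aligned}
$$
All $L_\tau(\cdot)$ are contractions, $\tilde F^0=F^0$, and $F^0_A=0$ for $A\neq\emptyset$. Induction on $\tau$ therefore shows
$$\bigl\|F^{T_j}(X)-\tilde F^{T_j}(X)\bigr\|\le2\sum_{\tau=1}^{T_j}\ \sum_{|A|=q}\|F_A^\tau(X)\|. \tag{4}$$

Each term on the right depends on only $q$ loads. As $X$ ranges over the vectors $X^\rho$, the maximum of such a term is at most the sum of its $2^q$ values for $\rho\subseteq A$.

By the condition on the norm in Definition 5, the norm of a matrix is at most the sum of the absolute values of its at most $w^2$ matrix entries. Each matrix entry of $F^\tau$ has the form $f'\circ O_j$ for some $f'\in\mathcal F(w,T_j)$ that does not depend on $H_j$. Let $\delta$ be the maximum of the left side of (4) over all $X^\rho$. Opacity gives
$$\mathbb E\,\delta\le2T_j\binom mq2^qw^2b^{-7q}\le2T_jw^2(2e/b^2)^q .$$

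Let $\delta_1,\dots,\delta_R$ be these errors for the $R$ blocks, and let $\Delta$ be their sum. Each truncation is a matrix polynomial of degree less than $q$ in $\rho$. Their product has degree at most $Rq$. It differs in norm from the product of the blocks by at most $\prod_i(1+\delta_i)-1$, which is at most $2\Delta$ if $\Delta\le1$.

If $\Delta>1$, the zero polynomial approximates $f$ within $1\le2\Delta$. The distance in the lemma is thus at most $2\Delta$ for every $H_j$. By (1),
$$\mathbb E[2\Delta]\le4RT_jw^2(2e/b^2)^q\le(4e/b^2)^q\le b^{-q}.\qquad∎$$

### C.3 Proof of Lemma 3

**Base case.** For $f\in\mathcal F(w,T_0)$, the function $f\circ O_0$ is a sum of terms that each depend on at most $T_0<p_0$ loads. Its coefficients of order $p_0$ vanish.

**Induction step.** Assume that level $j-1$ is opaque. Let:

- $f$, $X$, $A$, and the keys of the nodes $1,\dots,m_j$ be as in Definition 6;
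- $q=p_j$ and $m=m_j=b^5q$, where $q$ is even;
- $J=A\times[100]$, so that $|J|=100q$; and
- $d=Rp_{j-1}=102Rq$.

We write $y\lesssim y'$ for $y\le2^{O(q)}y'$, with an absolute implied constant. It suffices to prove $\mathbb E|(f\circ O_j)_A(X)|\lesssim b^{-8q}$, because $b$ is sufficiently large.

The choices at level $j$ and the keys of the nodes $1,\dots,m_{j-1}$ are independent of $H_{j-1}$. Since $T_j=RT_{j-1}$, Lemma 2 gives the following.

> $(*)$ Fix the keys of the nodes $1,\dots,m_{j-1}$. Let the load of each lane of level $j-1$ either be fixed or be switched between two values by a Boolean variable of its own. If these loads are chosen independently of $H_{j-1}$, then $f\circ O_{j-1}$, as a function of the variables, has expected $\mathrm{dist}_d$ at most $b^{-102q}$.

**Expansion.** By construction, $O_j(X|_A)=O_{j-1}(Y)$ for the following load vector $Y$:

- Lane $\lambda(i,s)$, for $0\le s<100$, holds the addresses of the first nodes of the lanes in $Z(i,s+1)$.
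- Lane $\lambda(i,100)$ holds $X_i$ if $i\in A$.
- All other lanes hold $\bot$.

For $\sigma\in J$, let $y_\sigma$ be the load of $\lambda(\sigma)$ in $Y$. For $E\subseteq J$, obtain $Y^E$ from $Y$ by replacing the load of $\lambda(\sigma)$ by $\bot$ for all $\sigma\in J\setminus E$. Put $h(E)=f(O_{j-1}(Y^E))$.

The coefficient $(f\circ O_j)_A(X)$ is the alternating sum of $h$ over the coordinates $A\times\{100\}$, with all other coordinates of $J$ present. Hence
$$(f\circ O_j)_A(X)=\sum_{A\times\{100\}\subseteq E\subseteq J}h_E .$$
There are at most $2^{100q}$ terms. We fix one such $E$ and prove $\mathbb E|h_E|\lesssim b^{-8q}$.

Call $(i,s)\in E$ a *gap* if $s\ge2$ and $(i,s-1)\notin E$.

**Case 1: $E$ has at least $q/2$ gaps.** No edge leads to the lane at a gap, so the program would have to guess its keys.

Choose a set $\Gamma$ of $q/2$ gaps. The nodes on the lanes $\lambda(\sigma)$, $\sigma\in\Gamma$, all exceed $m$, so their keys are random. Generate these keys as $\pi(\nu)=\pi'(\nu)+z_\sigma$, where all $\pi'(\nu)$ and $z_\sigma$ are independent and uniform in $\mathbb Z_N$. Condition on everything except the shifts $z_\sigma$.

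Consider a table $O_{j-1}(Y^{E''})$ with $E''\subseteq E$, and let $\sigma=(i,s)\in\Gamma$. By Fact 1, no edge of a lower level enters $\lambda(\sigma)$ from outside. The only load that is defined in terms of a key on $\lambda(\sigma)$ is that of $\lambda(i,s-1)$, and this load has been replaced by $\bot$. The loads $X_i$ are fixed. Thus $z_\sigma$ affects only the positions and contents of the entries of lane $\lambda(\sigma)$ itself.

Fix $E'\subseteq E\setminus\Gamma$. Take $O_{j-1}(Y^{E'})$ and erase all entries of the lanes $\lambda(\sigma)$, $\sigma\in\Gamma$. The resulting table does not depend on the shifts.

For $\Gamma'\subseteq\Gamma$, define a function $\phi^{\Gamma'}$ on subsets of $\Gamma\times\mathbb Z_N$ as follows. For each selected pair $(\sigma,z)$, write into this table the entries that $\lambda(\sigma)$ would have under the keys $\pi'+z$. Use the load $y_\sigma$ if $\sigma\in\Gamma'$, and $\bot$ otherwise. Then evaluate $f$. Different pairs occupy disjoint sets of addresses. Hence $\phi^{\Gamma'}$ is well defined, is bounded by 1, and has degree at most $T_j$.

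Let $B=\{(\sigma,z_\sigma):\sigma\in\Gamma\}$. Then
$$h(E'\cup\Gamma')=\phi^{\Gamma'}(B)=\sum_{B'\subseteq B}\phi^{\Gamma'}_{B'}.$$
If $B'$ omits $(\sigma,z_\sigma)$, then $\phi^{\Gamma'}_{B'}$ does not depend on whether $\sigma\in\Gamma'$. Such terms cancel in the alternating sum over $\Gamma'$, and so
$$\sum_{\Gamma'\subseteq\Gamma}(-1)^{|\Gamma\setminus\Gamma'|}h(E'\cup\Gamma')=\sum_{\Gamma'\subseteq\Gamma}(-1)^{|\Gamma\setminus\Gamma'|}\phi_B^{\Gamma'}.$$

Apply Lemma 5 with $r=q/2$, $\eta=N^{-q/2}$, and degree $T_j$. It gives
$$\mathbb E|\phi_B^{\Gamma'}|\lesssim\bigl(T_j^2/\sqrt N\bigr)^{q/2}\le b^{-8q}.$$
Summing over $\Gamma'$ and $E'$ settles Case 1.

**Case 2: $E$ has fewer than $q/2$ gaps.** If no gap has first coordinate $i\in A$, then $E$ contains all of $\{i\}\times[100]$. Hence $|E|\ge50q$.

Here the program would have to tell $\lambda(\sigma)$ from the decoys at many stages. Decoys can be recognized because other stages also point to them. The first two steps remove this possibility.

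*Step 1: Groups shared within $J$.* Let $\mathcal G=\{g(\sigma):\sigma\in J\}$ and $\gamma=|\mathcal G|/(m/b)\le100b^{-4}$. Reveal the values $g(\sigma)$, $\sigma\in J$, one at a time. The probability that at least $2q$ of them repeat an earlier value is at most
$$2^{100q}(100b^{-4})^{2q}\lesssim b^{-8q}.$$
Since $|h_E|\le2^{100q}$, this event contributes $\lesssim b^{-8q}$ to $\mathbb E|h_E|$.

From now on we fix values of $g$ on $J$ outside this event. Then at most $4q$ stages of $J$ share their group with another stage of $J$.

*Step 2: Groups shared with other stages.* Let $I=([m]\setminus A)\times[100]$. For each $\sigma\in I$, independently draw $g^0(\sigma)$ uniformly from outside $\mathcal G$ and $g^1(\sigma)$ uniformly from $\mathcal G$. Let $\rho\subseteq I$ contain each stage independently with probability $\gamma$. Use $g^1$ on $\rho$ and $g^0$ on $I\setminus\rho$. This generates $g$ on $I$ with the correct distribution.

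Write $h(E';\rho)$ and $h_E(\rho)$ to show the dependence on $\rho$. The variable $(i,s)\in I$ switches only the load of $\lambda(i,s-1)$. Hence, after conditioning on everything except $\rho$ and $H_{j-1}$, statement $(*)$ applies to $\rho\mapsto h(E';\rho)$ for every $E'\subseteq E$.

We use Lemma 6 with $r=6q$. From $R^2=b^{1/8}$ and $|I|\le100b^5q$ we get
$$\theta=O\bigl(b^{-4}\,b^{1/8}\,b^{5/2}\bigr)=O(b^{-11/8}),\qquad\kappa\le\sum_{i<6q}\frac{(20000\,bq)^i}{i!}\lesssim b^{6q}.$$
In particular $\theta\le1/2$. The expected truncation error for each $E'$ is at most $4\theta^{6q}+2\kappa b^{-102q}\lesssim b^{-8q}$.

Now take the alternating sum over $E'\subseteq E$. The coefficient at $C$ of $\rho\mapsto h_E(\rho)$ is a signed sum of the $2^{|C|}$ values $h_E(C')$ with $C'\subseteq C$. It is independent of the event $C\subseteq\rho$, which has probability $\gamma^{|C|}$. Therefore
$$\mathbb E|h_E(\rho)|\lesssim b^{-8q}+\kappa\max_{C'\subseteq I,\ |C'|<6q}\mathbb E|h_E(C')|. \tag{5}$$

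*Step 3: Symmetry.* Fix $C'$ with $|C'|<6q$, condition on $g^0$ and $g^1$, and put $\rho=C'$. Call a stage of $J$ *private* if no other stage of level $j$ uses its group. At least $50q-4q-6q=40q$ stages of $E$ are private. Choose a set $\Gamma$ of $40q$ of them.

Condition further on:

- the keys of the nodes $1,\dots,m_{j-1}$;
- the lanes $\lambda(\sigma)$ for $\sigma\notin\Gamma$;
- the groups of decoys not used by stages in $\Gamma$; and
- the sets $Z(\sigma)$ for $\sigma\in\Gamma$.

The sets $Z(\sigma)$, $\sigma\in\Gamma$, are disjoint and have size $b+1$. Lanes were assigned to roles uniformly and independently of $g$. Hence the lanes $\lambda(\sigma)$, $\sigma\in\Gamma$, are now independent and uniform in their sets $Z(\sigma)$, and they are independent of $H_{j-1}$.

Since the stages in $\Gamma$ are private, the conditioning determines $Z(\sigma)$ for *every* stage. It thus determines all $y_\sigma$. For $E'\subseteq E\setminus\Gamma$ it also determines $Y^{E'}$, which is $\bot$ on $I'=\bigcup_{\sigma\in\Gamma}Z(\sigma)$.

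Define a function $\phi^{E'}$ on subsets of $I'$. Start from $Y^{E'}$, give the load $y_\sigma$ to every selected lane in $Z(\sigma)$, and evaluate $f\circ O_{j-1}$. With $B=\{\lambda(\sigma):\sigma\in\Gamma\}$,
$$h_E(C')=\sum_{E'\subseteq E\setminus\Gamma}(-1)^{|(E\setminus\Gamma)\setminus E'|}\,\phi_B^{E'}.$$

The function $\phi^{E'}$ is independent of $B$, and $(*)$ applies to it. Lemma 5, with $r=40q$ and $\eta=b^{-40q}$, yields
$$\mathbb E|\phi_B^{E'}|\le2b^{-20q}\bigl(102e^2R/40\bigr)^{80q}+2^{40q}b^{-102q}\lesssim b^{-15q}.$$
Hence $\mathbb E|h_E(C')|\lesssim b^{-15q}$. By (5),
$$\mathbb E|h_E|\lesssim b^{-8q}+b^{6q}b^{-15q}\lesssim b^{-8q}.$$
This settles Case 2 and completes the induction. ∎

### C.4 Proof of Proposition 1

Let $X^0=X(0,\dots,0)$ and $X^1=X(1,\dots,1)$. Then $X(x)=X^\rho$, where $\rho$ contains the two lanes $(i,0)$ and $(i,1)$ exactly when $x_i=1$.

By Lemmas 2 and 3, for each $H_k$ the function $x\mapsto f(O_k(X(x)))$ is uniformly within some $\delta(H_k)$ of a polynomial of degree at most $Rp$, and $\mathbb E\,\delta\le b^{-p}$. Such a polynomial is orthogonal to the parity of $Rp+1$ bits. Its averages over odd and even $x$ are therefore equal. The two averages of $f$ differ by at most $2\delta(H_k)$, and taking expectations gives the claim. ∎

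### C.5 Proof of Theorem 1

Let:

- $k=\min\{\lfloor\log(n/M)/105\rfloor,\ \lfloor\sqrt{\ell/8}\rfloor\}$;
- $p=8M$; and
- $w=8^M$.

By choosing $\beta$ large, we make $n$, $\ell$, $M$, and $k$ as large as needed. Then $2^{k^2}\ge\Phi$ for $\alpha=10^{-5}$.

Condition (1) holds because $k^2\le M/8$ and hence
$$4RT_kw^2=32M\cdot2^{k^2+k}\cdot2^{6M}\le2^{8M}.$$

The number of link triples in a hard Web is at most
$$2(b+1)m_0\le32\cdot2^{96k}\cdot102^kM\le2^{104k}M\le n/2 .$$
Adding $G_0$ keeps the total at most $n$. The number of URIs required by Appendix A is
$$(b+1)m_0N\le n\cdot2^{512k}(8M)^4\,2^{4k^2}\le n^{9.9}\,2^{\ell/2}\le2^\ell/n^{0.1}\le2^\ell-|\mathcal U_0|.$$
The fixed terms in $S$ and $G_0$, and the URI $\mathsf{link}$, have length at most $\ell$. All hard Webs are therefore $(n,\ell)$-instances.

**Case 1.** Suppose that a machine makes $T<M2^{k^2}$ lookups. Then $2T\le RT_k$. By Lemma 1, Proposition 1 applies to its acceptance probability. Its success probability on a random hard Web is thus at most $1/2+b^{-p}<1/2+2^{-M}$. On some instance it therefore falls short of the required probability.

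**Case 2.** Suppose that a verifier makes $T<2^{k^2}$ lookups. Then $(M+1)(2T+1)\le RT_k$. By Lemma 1,
$$\bar f(O)=2^{-M}\,\mathrm{tr}\,\Pi_O^{\,M+1}$$
is an average of functions in $\mathcal F(w,RT_k)$.

The operator $\Pi_O$ is positive semidefinite. If the verified property holds, $\Pi_O$ has an eigenvalue of at least $2/3$, and so $\bar f(O)\ge2\cdot3^{-(M+1)}$. Otherwise all its eigenvalues are at most $1/3$, and so $\bar f(O)\le3^{-(M+1)}$.

On the hard Webs the property holds exactly for odd $x$, or exactly for even $x$. The two conditional expectations of $\bar f$ therefore differ by at least $3^{-(M+1)}>2b^{-p}$. This contradicts Proposition 1. ∎

### C.6 Proof of Theorem 2

Draw an edge from a URI $u$ to a URI $u'$ if $u'$ occurs in a triple $t$ of the response to $u$ and $c(t,u',P)$ holds. Let:

- $n'=3n+|S|$, which bounds the number of URIs reachable from $S$;
- $s=\lfloor M/(\beta_0\ell\log n)\rfloor$ for a sufficiently large constant $\beta_0$, with $\beta$ chosen so that $s\ge2|S|+2$;
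- $d=\lceil2n'/s\rceil$; and
- $\mathrm{Ball}_r(X)$ be the set of URIs at distance at most $r$ from a set $X$.

**Listing a ball.** Order the URIs by length and then lexicographically. For a set $X$ of at most $s$ reachable URIs, the procedure $\mathrm{Next}(X,r,y)$ returns the $s$ smallest elements of $\mathrm{Ball}_r(X)$ above $y$, or all of them if there are fewer. The value $y=-\infty$ is allowed. At most $n'/s+1$ successive calls list a ball in sorted batches.

For $r\le1$, the procedure needs at most $s$ lookups. For $r\ge2$, it lists $\mathrm{Ball}_{\lceil r/2\rceil}(X)$ in batches $X'$. It calls $\mathrm{Next}(X',\lfloor r/2\rfloor,y)$ for each batch and retains the $s$ smallest distinct URIs returned. This is correct because $\mathrm{Ball}_r(X)$ is the union of the sets $\mathrm{Ball}_{\lfloor r/2\rfloor}(X')$.

For $r\le d$, the recursion has depth at most $\lceil\log d\rceil$ and stores $O(s)$ URIs per level. It uses $O(s\ell\log n)$ bits and at most $s(d+2)^{\lceil\log d\rceil}$ lookups.

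**Covering the reachable URIs.** As in [3], we store every $d$-th level of a breadth-first search. Try each offset $j\in[d]$. Start with
$$Z=S\cup\bigl(\mathrm{Ball}_j(S)\setminus\mathrm{Ball}_{j-1}(S)\bigr),$$
and repeatedly add $\mathrm{Ball}_d(Z)\setminus\mathrm{Ball}_{d-1}(Z)$ to $Z$ until this difference is empty. Differences are computed by merging two sorted listings. Abandon the offset if $|Z|$ would exceed $s$.

The sets added to $S$ are exactly the levels at distances $j,j+d,j+2d,\dots$ from $S$. For some offset they contain at most $n'/d\le s/2$ URIs in total, so some offset succeeds. Upon success, $\mathrm{Ball}_d(Z)=\mathrm{Ball}_{d-1}(Z)$ contains $S$ and is closed under edges. It is therefore the set of all reachable URIs. The whole search makes $n^{O(1)}$ top-level calls of $\mathrm{Next}$.

**Evaluating the expression.** A *pass* lists $\mathrm{Ball}_d(Z)$ and looks up each of its URIs. One pass can test whether a given triple belongs to the reachable data $G$. One pass can also find the next term of $G$ in a fixed order.

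Enumerate all partial maps $\mu$ from the variables of $P$ to the terms of $G$. Test $\mu\in[\![P]\!]_G$ by recursion on $P$, enumerating maps again for AND and OPT, and output each $\mu$ that passes the test. Since $P$ is fixed, this takes $n^{O(1)}$ passes and $O(\ell)$ additional bits.

The total memory is at most $M$ if $\beta_0$ is large enough. From $\log n\le\ell\le n\ell/M$ we get $d=O((n\ell/M)^2)$, which gives the stated number of lookups. ∎

### C.7 Proof of Corollary 1

We have $\ell\ge\log^2n\ge\log^2(n/M)$, and $\ell\ge20\log n$ for large $\beta$. By Theorem 1, the number $T$ of lookups of a quantum machine satisfies
$$\log T\ge\log M+\alpha\log^2(n/M)=\Omega\bigl(\log n+\log^2(n/M)\bigr).$$

Since $\log^2\ell\le\log n$, Theorem 2 gives a deterministic machine with $\log T=O(\log n+\log^2(n/M))$. The simulation in Section 3.2 transfers the lower bound to classical machines and the upper bound to quantum machines. It changes $M$ by a factor of two, which affects only the constants. ∎
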